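# Rounds versus Samples in Active Ranking without Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons are usually collected in batches, but the known sample-efficient algorithms for exact ranking under Weak Stochastic Transitivity (WST) place one item at a time. We study how much interaction is necessary. Let $H$ be the sum of the inverse squared gaps between adjacent items. Under Strong Stochastic Transitivity, $\widetilde O(H)$ comparisons and logarithmically many rounds suffice. Under WST, we prove that ranking $n$ items in $r$ rounds requires $\widetilde\Omega((n+n^2/r^2)H)$ comparisons in the worst case. Hence the $\widetilde O(nH)$ guarantee of Probe-Rank cannot be reached in fewer than $\widetilde\Omega(\sqrt n)$ rounds. We also give an algorithm, Batch-Rank, that needs no knowledge of the gaps and matches this bound for every $r\le n^{1/3}$, up to logarithmic factors in rounds and samples. It matches the bound for all $r$ when at most $\sqrt n$ adjacent pairs are hard. For larger $r$ and unrestricted instances, a factor of at most $\widetilde O(n^{1/4})$ remains between the bounds.

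## 1 Introduction

An active ranking algorithm saves comparisons by looking at past outcomes before choosing the next pairs. Each such look has a cost. A crowdsourcing job must be posted and completed, and a league must fix its fixtures before they are played. For this reason, the number of rounds of interaction is a standard second measure of complexity in ranking and selection [1, 5, 6, 8].

The cost of ranking depends on the transitivity assumption. *Weak Stochastic Transitivity (WST)* says only that the better item of each pair is the more likely winner. *Strong Stochastic Transitivity (SST)* adds that an advantage never shrinks as the distance in the ranking grows. Let $H$ be the sum of $\Delta^{-2}$ over adjacent pairs, where $\Delta$ is the distance of the winning probability from $1/2$. Up to logarithms, $H$ is the cost of checking the true ranking once it is known. Under SST, it is also enough to find the ranking [20]. Under WST, the Probe-Rank algorithm of Lou et al. [19] finds it with $\widetilde O(nH)$ comparisons. A round robin, which samples all pairs equally until the order is determined, can need $n^2H$.

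Under WST, activity is therefore worth a factor of $n$. Probe-Rank gains this factor through $n-1$ successive maximum-finding steps, each guided by the previous ones. In other ranking models, almost all the benefit of activity is available after logarithmically many rounds. We ask whether this is so under WST and, if not, what $r$ rounds can buy.

To see the difficulty, take two lists that are each easy to sort. The true ranking alternates between them $k$ times. The pairs at the switches have a small gap $\Delta$, so $H\approx k/\Delta^2$, and every other pair across the lists is nearly tied. Binary search is useless, because nearly tied pairs give no direction. One can walk from each switch to the next, which takes about $k$ rounds. Alternatively, one can look for a distant switch blindly, which takes about $n^2/(k\Delta^2)\approx(n/k)^2H$ comparisons. This suggests that $r$ rounds cost $(n/r)^2H$. We prove that they do, and that for $r\le n^{1/3}$ no WST instance is harder.

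**Contribution.** For every $r\le n^{1/3}$, the optimal worst-case sample complexity of exact ranking under WST in $\widetilde O(r)$ rounds is

$$\widetilde\Theta\!\left(\frac{n^2}{r^2}\,H\right). \tag{1}$$

The lower bound (Theorem 4) holds for all $r$ and for randomized algorithms with adaptive batch sizes. It shows that the round robin is essentially optimal with polylogarithmically many rounds, and that matching Probe-Rank takes $\widetilde\Omega(\sqrt n)$ rounds. Under SST, by contrast, $O(\log H)$ rounds suffice for $\widetilde O(H)$ comparisons (Proposition 3).

The upper bound (Theorem 2) holds for arbitrary unknown gaps. Its main tool is a fact about partial orders. If the known order has width greater than $w$, one can name $(w+1)^2$ or fewer items that meet at least $w$ undiscovered adjacent pairs, whatever the true ranking is.

## 2 Preliminaries

**Notation** The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. Item $u$ wins a comparison with $v$ with probability $p_{u,v}=1-p_{v,u}$, independently of all other comparisons. The gap of the pair is $\Delta_{u,v}=|p_{u,v}-\frac12|$. We write $\log$ for the binary logarithm. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in $n$, $1/\delta$ and the complexity parameter under discussion. A *chain* in a partial order is a set of pairwise comparable items. The *width* is the largest size of a set of pairwise incomparable items.

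**Problem setup** An instance satisfies WST if there is a ranking $\sigma_1\succ\dots\succ\sigma_n$ such that $p_{u,v}>\frac12$ whenever $u\succ v$. It satisfies SST if, in addition, $p_{u,z}\ge\max\{p_{u,v},p_{v,z}\}$ whenever $u\succ v\succ z$. The task is to output $\sigma$. Define

$$h_i=\Delta_{\sigma_i,\sigma_{i+1}}^{-2},\qquad H=\sum_{i=1}^{n-1}h_i,\qquad H'=\sum_{u=1}^n\max_{v\ne u}\Delta_{u,v}^{-2}. \tag{2}$$

We always have $H\ge4(n-1)$. The parameter $\sum_u\widetilde\Delta_u^{-2}$ of [19] lies between $H$ and $2H$. Under SST we have $H'\le2H$, while under WST the ratio $H'/H$ is unbounded.

**Definition 1** (Rounds and correctness). *In one round, an algorithm chooses a finite multiset of pairs, using earlier outcomes and its own randomness, and then observes one comparison for each entry. It is $\delta$-correct if, on every WST instance, it stops and outputs $\sigma$ with probability at least $1-\delta$.*

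## 3 Related work

Noisy sorting with a common known gap goes back to Feige et al. [13]. Ren et al. [20] handled unknown, unequal gaps with $\widetilde O(H')$ comparisons. Falahatgar et al. [12] proved quadratic lower bounds under WST in the approximate setting. Lou et al. [19] removed the dependence on nonadjacent pairs, at the price of a factor $n$. Jin et al. [18] extended that guarantee to several oracles and proved a matching lower bound for approximate ranking. Table 1 summarizes the guarantees.

Table 1: Exact ranking under WST.

| Method | Interaction | Sample complexity |
|---|---|---|
| Iterative-Insertion-Ranking [20] | $n-1$ successive insertions | $\widetilde O(H')$ |
| Probe-Rank [19] | $n-1$ successive maxing steps | $\widetilde O(nH)$ |
| Round robin with doubling | $O(\log H)$ rounds | $\widetilde O(n^2H)$ |
| Batch-Rank (this paper) | $\widetilde O(r)$ rounds, $r\le n$ | $\widetilde O\big((n^2/r^2+n^{3/2}/r^{1/2})H\big)$ |
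| Lower bound (this paper) | $r$ rounds | $\widetilde\Omega\big((n^2/r^2+n)H\big)$ |

Comparison problems in rounds originate with Valiant [21]. Noisy versions have been studied with a uniform noise level [5, 6, 8], for Borda scores [1], and under SST [3]. Batched dueling bandits [2] concern regret against a single best item. In these settings a small number of rounds recovers essentially the sequential performance. We are not aware of an earlier trade-off between rounds and samples for ranking in terms of adjacent gaps.

Sorting with priced information [7, 15] and generalized sorting [9, 17] also have pairs that are expensive or impossible to compare. There the prices or the allowed pairs are given, whereas here they must be discovered.

Two ingredients come from elsewhere. It is classical that every linear extension of an order of width $w+1$ has at least $w$ incomparable consecutive pairs. Lemma 5 locates such pairs, using chain decompositions [10, 14] and transversal matroids [11]. Our hard instances use unpredictable paths, introduced by Benjamini et al. [4], and we adapt the multiscale construction of Häggström and Mossel [16].

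## 4 Proposed algorithm

The basic operation is a test that may abstain, like the Successive-Comparison subroutine of [19]. For an input $1\le r\le n$, set

$$\ell=\lceil\log n\rceil+1,\qquad R=27\ell^2r,\qquad \lambda=\ln(8Rn^2).$$

---
**Subroutine 1** Probe$(u,v,c)$, a probe of *strength* $c$

1. If $c<1$, return 'unsure' without comparing.
2. Compare $u$ and $v$ a total of $\lceil2\lambda c\rceil$ times.
3. If one item wins more than a fraction $\frac12+\frac1{2\sqrt c}$ of the comparisons, report it as the better one. Otherwise return 'unsure'.
---

As in [19], we keep the transitive closure $T$ of all reports. An adjacent pair $(\sigma_i,\sigma_{i+1})$ is *open* if it is not in $T$. The algorithm cannot see which pairs are open, but it can see the width of $T$. It uses one subroutine when the width is large and another when it is small.

**Large width** Suppose that $T$ has width greater than $w$. List the items from top to bottom in any order consistent with $T$, and let $I$ be the shortest prefix of width $w+1$. Partition $I$ into $w+1$ chains. For $S\subseteq I$, let $\nu(S)$ be the largest number of members of $S$ that can be assigned distinct items lying strictly above them in $T$. Put

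$$\operatorname{def}(S)=|S|-\nu(S).$$

For $v\in I$, obtain $S_v$ from $I$ by deleting $v$ and all items below $v$ in its own chain. The *candidate set* is

$$X=\{v\in I:\ \operatorname{def}(S_v\cup\{v\})>\operatorname{def}(S_v)\}. \tag{3}$$

It can be computed by bipartite matching.

**Example 1.** Let $w=1$, and let $T$ be generated by chains $a_1\succ\dots\succ a_9$ and $b_1\succ\dots\succ b_9$ together with $a_5\succ b_1$. Then $X=\{a_1,a_6,b_1\}$. Whichever of $a_6$ and $b_1$ ranks lower forms an open pair with its true predecessor.

---
**Subroutine 2** Narrow$(w,a)$, one round

1. Compute $X$ by (3).
2. For each $v\in X$, draw $j_v\in\{0,\dots,\ell-1\}$ independently, with $\Pr(j_v\ge j)=2^{-j}$ on this range.
3. Probe each $v\in X$ against every other item with strength $a2^{j_v}$.
---

The random strengths let one round serve gaps of all sizes.

**Small width** Suppose that $T$ splits into few chains. The adjacent pairs leading from one chain to another form a staircase in the product of the two chains. We locate it by repeated subdivision.

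Let $t$ be a power of two. Pad each chain at the bottom with dummy items, which are never probed, up to the next multiple of $t$. At depth $d$, cut each chain into $2^d$ equal intervals, numbered from the top. For an ordered pair $(C,C')$ of distinct chains, the *cell* $(x,y)$ is the product of interval $x$ of $C$ and interval $y$ of $C'$. An *antidiagonal* is the set of cells with a given value of $x+y$.

---
**Subroutine 3** Staircase$(t,c)$, $1+\log t$ rounds

1. Fix a partition of $T$ into the minimum number of chains. Process all ordered pairs $(C,C')$ in parallel, starting with the depth-$0$ cell active.
2. **For** $d=0,\dots,\log t$:
   - Probe each pair in an active cell with strength $c$, independently with probability $2^d/t$.
   - Call a cell *hit* if one of these probes reports its $C$-item above its $C'$-item.
   - On each antidiagonal, keep the hit cell with the largest $x$, if there is one. If $d<\log t$, activate the four children of each kept cell.
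---

**Combining the subroutines** An attempt with budget $B$ tries to halve the number of open pairs in each stage.

---
**Subroutine 4** Attempt$(B)$

1. Start with $T$ empty. Probe all pairs with strength $B/n^2$.
2. **For** $k=2^{\ell-1},2^{\ell-2},\dots,1$:
   - Set $w=\lceil k/r\rceil$. Let $t$ be the largest power of two not exceeding $\max\{1,\,r^2/(128\ell^2k)\}$.
   - Repeat $\lceil24\ell k/w\rceil$ times: if $T$ has width greater than $w$, call Narrow$(w,B/(nkw))$.
   - If $k>r$ and $T$ has width at most $w$, call Staircase$(t,Bt/n^2)$.
3. Return $T$ if it is a total order, and 'fail' otherwise.

The attempt also stops with 'fail' if the reports contain a cycle, or if its next round would take it past a cap of $1400\lambda\ell^3B$ comparisons.

---
**Algorithm 5** Batch-Rank$(r,\delta)$

**For** $s=1,2,\dots$:

1. Run $M_s=\lceil32\ln(4s^2/\delta)\rceil$ independent copies of Attempt$(2^s)$ in parallel.
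2. If some ranking is returned by at least $M_s/4$ copies, output it and stop.
---

## 5 Upper bound on the sample complexity of Batch-Rank

Define

$$\rho=n+\frac{n^2}{r^2},\qquad \kappa=\big|\{i:\ h_i>\rho H/n^2\}\big|,\qquad \mu=\min\Big\{\frac\kappa r,\sqrt{\frac nr}\Big\}. \tag{4}$$

We call the $\kappa$ pairs counted here *hard*. They are the adjacent pairs that a round robin with budget about $\rho H$ is not guaranteed to resolve.

**Theorem 2.** *Let $1\le r\le n$ and $0<\delta\le\frac12$. On every WST instance, with probability at least $1-\delta$, Batch-Rank outputs the true ranking after $O(r\log^2n\log H)$ rounds and*

$$O\Big((\rho+n\mu)\,H\,\log^6n\,\log\frac{\log H}{\delta}\Big) \tag{5}$$

*comparisons.*

The proof is in Appendix A.

The term $n\mu$ is at most $\rho$ in two cases. The first is $r\le n^{1/3}$, because then $n\sqrt{n/r}\le n^2/r^2$. This gives the upper bound in (1) on all instances. The second is $\kappa\le\max\{r,n/r\}$, which includes $\kappa\le\sqrt n$ for every $r$. In particular, if $\kappa\le\sqrt n$ for $r=\lceil\sqrt n\rceil$, then Batch-Rank matches the guarantee of Probe-Rank in $\widetilde O(\sqrt n)$ rounds.

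For comparison, a variant of randomized quicksort attains the guarantee of [20], up to logarithms, with very little interaction.

**Proposition 3.** *There is an algorithm that, on every WST instance and with probability at least $1-\delta$, outputs the true ranking after $O(\log H')$ rounds and $\widetilde O(H')$ comparisons. Under SST these bounds are $O(\log H)$ and $\widetilde O(H)$.*

The proof is in Appendix B.

## 6 Lower bound

**Theorem 4.** *There are constants $c_0>0$ and $n_0$ with the following property. For all $n\ge n_0$, all integers $r\ge1$ and every algorithm, there is a WST instance on which the algorithm has probability less than $\frac14$ of outputting the true ranking within $r$ rounds and*

$$c_0\Big(n+\frac{n^2}{r^2\log^3(2r)}\Big)H \tag{6}$$

*comparisons. The instance has $H\le800n^2$ and $\kappa\le\sqrt n$.*

Since $H$ is polynomial in $n$ on these instances, the logarithmic overhead in rounds in Theorem 2 changes (6) only by logarithmic factors. The two theorems therefore prove (1). They also give the tight bound $\widetilde\Theta(\rho H)$, for every $r\le n$, on the class $\kappa\le\sqrt n$.

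We use two random instances. In both, $\Delta=(800n)^{-1/2}$. Some nonadjacent pairs are *fair*, meaning that their winning probability is exactly $\frac12$. A small perturbation at the end of the proof restores WST.

**Problem 1** ($\mathcal I_{\rm INS}$). In a chain $a_1\succ\dots\succ a_{n-1}$, the better item of each pair wins with probability $\frac34$. One more item $b$ lies between $a_z$ and $a_{z+1}$, where $z$ is uniform in $[n-2]$. Its gaps to these two items are $\Delta$, and its other pairs are fair.

This instance gives the term $n$, which does not depend on the number of rounds (compare [12, 18]). The dependence on $r$ comes from the next instance.

**Problem 2** ($\mathcal I_{\rm MERGE}$). Let $N=\lfloor n/2\rfloor$. There are two chains, $a_1\succ\dots\succ a_N$ and $b_1\succ\dots\succ b_N$. Within a chain, the better item wins with probability $\frac34$. If $n$ is odd, one extra item beats all others with probability $\frac34$.

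Let $k$ be the power of two with $4(r+1)\le k<8(r+1)$, and put $g=1+\log k$ and $L=\lfloor n/(10k)\rfloor$. We use this instance only when $L\ge1$. For each dyadic interval $J\subseteq[k]$, draw $U_J$ and $V_J$ uniformly from $(0,L/g)$, all independently. For $0\le i\le k$, set

$$x_i=\Big\lfloor iL+\sum_J|J\cap[i]|\,U_J\Big\rfloor,\qquad y_i=\Big\lfloor iL+\sum_J|J\cap[i]|\,V_J\Big\rfloor. \tag{7}$$

Each index lies in $g$ dyadic intervals, so the increments of both sequences lie in $[L,2L]$. Cut the first chain into the segments

$$A_i=\{a_u:x_{i-1}<u\le x_i\},\qquad A_i'=\{a_u:x_{i-1}<N+1-u\le x_i\}\qquad(1\le i\le k)$$

and a middle segment $A_*$. The middle segment is nonempty because $2x_k\le4kL<N$. Cut the second chain in the same way, using $y$. The true ranking of the two chains is

$$A_1\,B_1\cdots A_k\,B_k\ \ A_*\,B_*\ \ A'_k\,B'_k\cdots A'_1\,B'_1. \tag{8}$$

The $4k+1$ adjacent pairs that join the two chains are called *switches*, and they have gap $\Delta$. All other pairs across the chains are fair.

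Independent segment lengths would not suffice here. They would make the switch $d$ steps ahead predictable to within about $L\sqrt d$ in each coordinate. In (7) the speed varies at every scale, which keeps the uncertainty at about $Ld/g$. Appendix C deduces that an algorithm on a small budget must reach the switches nearly one index at a time.

## 7 Conclusion and future work

Dropping SST makes sample-efficient exact ranking require polynomially many rounds. For $r\le n^{1/3}$, using $r$ rounds saves a factor of $r^2$ over the round robin in the worst case, and no more, up to logarithms.

We have not determined the trade-off when $r>n^{1/3}$ and more than $\max\{r,n/r\}$ adjacent pairs are hard. There the two bounds differ by at most $\widetilde O(n^{1/4})$. In particular, the number of rounds needed for $\widetilde O(nH)$ comparisons on all instances lies between $\widetilde\Omega(\sqrt n)$ and $\widetilde O(n)$. The loss comes from Narrow, which probes about $w^2$ items to reach $w$ open pairs.

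## A Proof of the upper bound on Batch-Rank

Call a probe of strength $c$ *good* if it does not report the wrong order and, when $\Delta_{u,v}^{-2}\le c$, reports the right one. A probe with $c<1$ is always good. If $c\ge1$ and $u\succ v$, the probe is good whenever the empirical winning rate of $u$ exceeds $p_{u,v}-1/(2\sqrt c)$. By Hoeffding's inequality, this fails with probability at most $e^{-\lambda}$. Every probe costs at most $3\lambda c$ comparisons.

In each stage we have $1\le k/w\le r$, so Narrow is called at most $25\ell k/w\le25\ell r$ times. When Staircase is called we have $t\le r\le n$, so it takes at most $\ell$ rounds. There are $\ell$ stages. An attempt therefore has at most $R$ rounds, each with at most $n^2$ probes, and all its probes are good with probability at least $7/8$.

Define the *ideal execution* of an attempt by removing the cap and replacing the answer of each bad probe by the true order. In the ideal execution, $T$ is always consistent with $\sigma$. Lemmas 6 and 7 concern this execution. They use only the algorithm's fresh random choices, so they hold conditionally on any history, whichever good answers the probes give.

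**Lemma 5.** *Let $T$ be consistent with $\sigma$ and have width greater than $w$. Then $|X|\le(w+1)^2$, and $X$ contains the lower item of at least $w$ open pairs.*

*Proof.* Adding one item raises the width by at most one, so the prefix $I$ exists. Every item above a member of $I$ in $T$ belongs to $I$. We use two standard facts.

First, the width of $I$ equals the minimum number of chains that partition it, and this number is $|I|-\nu(I)$ [10, 14]. Hence $\operatorname{def}(I)=w+1$.

Second, $\nu$ is the rank function of a matroid [11]. Thus adding an item to a set raises $\operatorname{def}$ by $0$ or $1$. By submodularity, if adding $v$ to $S$ raises $\operatorname{def}$, then so does adding $v$ to any $S'$ with $S\subseteq S'\subseteq I\setminus\{v\}$.

Fix one of the chains $C$. Start from $I\setminus C$ and add the items of $C$ from the top down. By (3), $\operatorname{def}$ rises exactly at the items of $X\cap C$. Hence $|X\cap C|\le w+1$, and so $|X|\le(w+1)^2$.

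Now start from the empty set and add the items of $I$ in their true order, best first. The value of $\operatorname{def}$ rises at exactly $w+1$ items. Let $v\ne\sigma_1$ be one of them, and let $S=\{z\in I:z\succ v\}$. Since $S\subseteq S_v$, submodularity gives $v\in X$.

Let $u$ be the true predecessor of $v$, and suppose that $(u,v)$ is in $T$. No member of $S$ ranks below $u$, so no assignment for $S$ uses $u$ as an upper item. A maximum assignment for $S$ can then be extended by assigning $u$ to $v$. This contradicts the rise of $\operatorname{def}$ at $v$. Hence $(u,v)$ is open. There are at least $w$ such items $v$. $\square$

**Lemma 6.** *Suppose that stage $k$ starts with at most $k$ open pairs and that $B\ge nwH$. With probability at least $1-1/(8\ell)$, the width is at most $w$ after the calls to Narrow in this stage.*

*Proof.* The base strength $a=B/(nkw)$ is at least $H/k$. Consider

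$$\Phi=\sum_{i:\ (\sigma_i,\sigma_{i+1})\text{ open}}\max\{1,\,2h_i/a\}.$$

Initially $\Phi\le k+2H/a\le3k$, and $\Phi$ never increases.

Take an open pair with $v=\sigma_{i+1}\in X$. It is resolved if $a2^{j_v}\ge h_i$. If $h_i\le a$, this is certain. Otherwise $j=\lceil\log(h_i/a)\rceil\le\log k\le\ell-1$, and the pair is resolved with probability at least $2^{-j}\ge a/(2h_i)$. In either case, it contributes at least $1$ to the expected decrease of $\Phi$.

By Lemma 5, each call lowers $\Phi$ by at least $w$ in conditional expectation. The expected number of calls is therefore at most $3k/w$. The width never increases, so it can exceed $w$ at the end only if at least $24\ell k/w$ calls were made. Markov's inequality finishes the proof. $\square$

**Lemma 7.** *Suppose that $T$ has width at most $w$ and that $w(t-1)\le n$. Call a pair a target if it is open at the start of Staircase$(t,c)$ and has $h_i\le c$. In expectation, the call makes at most $16n^2(1+\log t)/t$ probes and leaves at most $w^2t\log t$ targets open.*

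*Proof.* Fix $(C,C')$, with sizes measured after padding. At depth $d\ge1$, at most $4\cdot2^d$ cells are active, since depth $d-1$ has fewer than $2^d$ antidiagonals. The same bound holds at depth $0$. Each cell has $|C||C'|/4^d$ pairs, so the expected number of probes at each depth is at most $4|C||C'|/t$. The padded sizes sum to at most $2n$. Summing over chain pairs and depths proves the first claim.

The items of a target are incomparable in $T$, so they lie in different chains. Consider the targets $(u,v)$ with $u\in C$, $v\in C'$ and $u\succ v$. Let one of them lie in cell $(x,y)$. Take any pair $(u',v')$ of real items in a cell $(x',y')$ on the same antidiagonal with $x'>x$. Then $y'<y$, so $u\succ u'$ and $v'\succ v$. We cannot have $u'\succ v'$, since $u$ and $v$ are adjacent.

This has two consequences. A hit cell that contains a target is always kept. Also, each antidiagonal has at most one cell that contains targets.

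Say that a target is *lost at depth $d$* if its cell is active and no target in that cell is probed at that depth. Probing a target makes its cell hit. A target that is never lost therefore stays in an active cell until depth $\log t$, where it is probed with certainty.

Put $p=2^d/t$. An active cell with $m$ targets loses $m(1-p)^m\le1/(2p)$ of them in expectation. Fewer than $2^{d+1}$ cells contain targets, so the expected loss at depth $d$ is at most $t$. Sum over $d<\log t$ and over at most $w^2$ ordered pairs of chains. $\square$

**Lemma 8.** *For every $B$, Attempt$(B)$ returns a wrong ranking with probability at most $1/8$. If*

$$B\ge B^*:=(1024\ell^2\rho+4n\mu)H,$$

*then it returns $\sigma$ with probability at least $3/8$.*

*Proof.* A wrong ranking requires a bad probe, which proves the first claim. For the second, consider the ideal execution.

**Correctness.** After the first round, at most $\kappa_B=|\{i:h_i>B/n^2\}|$ pairs are open. We claim that $\kappa_B/r\le\mu$. Since $B\ge\rho H$, we have $\kappa_B\le\kappa$, which covers the case $\mu=\kappa/r$. If $\mu=\sqrt{n/r}$, then $\kappa_B\le n^2H/B\le\sqrt{nr}$, which covers the other case.

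Suppose that stage $k$ starts with at most $k$ open pairs, as the first stage does. We show that it ends with at most $k/2$ open pairs, except with probability $1/(4\ell)$. This is automatic if $k\ge2\kappa_B$. Otherwise $w\le1+2\kappa_B/r\le1+2\mu$, so $B\ge nwH$. By Lemma 6, the width falls to at most $w$, except with probability $1/(8\ell)$.

If $k\le r$, then $w=1$, so $T$ is total and no pair is open. If $k>r$, then $w\le2k/r$. Either $t=1$ or $wt\le r\le n$, so Lemma 7 applies. Since $t\ge r^2/(256\ell^2k)$, the number of adjacent pairs with $h_i>Bt/n^2$ is at most

$$\frac{Hn^2}{Bt}\le\frac{256\ell^2kHn^2}{Br^2}\le\frac k4.$$

The expected number of targets left open is $0$ if $t=1$. Otherwise it is at most

$$w^2t\log t\le\frac{4k^2}{r^2}\cdot\frac{r^2}{128\ell^2k}\cdot\ell=\frac{k}{32\ell}.$$

By Markov's inequality, more than $k/4$ targets remain with probability at most $1/(8\ell)$. This proves the claim about stage $k$. A union bound over the $\ell$ stages shows that no pair is open at the end, with probability at least $3/4$.

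**Sample complexity.** The first round costs at most $2\lambda B$. We have $\mathbb E\,2^{j_v}=(\ell+1)/2\le\ell$ and $|X|\le4w^2$. A call to Narrow therefore has expected cost at most

$$4w^2\cdot n\cdot3\lambda\ell\cdot\frac{B}{nkw}=\frac{12\lambda\ell wB}{k}.$$

The calls in one stage cost at most $300\lambda\ell^2B$ in expectation. By Lemma 7, a call to Staircase costs at most $48\lambda\ell B$ in expectation. The expected total is at most $350\lambda\ell^3B$, so the cap is exceeded with probability at most $1/4$.

The actual attempt agrees with the ideal execution if no probe is bad and the cap is not exceeded. It therefore returns $\sigma$ with probability at least $1-\frac14-\frac14-\frac18=\frac38$. $\square$

*Proof of Theorem 2.* Let $s^*=\lceil\log B^*\rceil$, which is $O(\log H)$ because $n\le H$. By Lemma 8 and Hoeffding's inequality, the probability that at least $M_s/4$ copies in iteration $s$ return wrong rankings is at most $e^{-M_s/32}\le\delta/(4s^2)$. In the same way, fewer than $M_{s^*}/4$ copies in iteration $s^*$ return $\sigma$ with probability at most $\delta/4$. These probabilities sum to less than $\delta$.

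Outside these events, the algorithm outputs $\sigma$ by iteration $s^*$. It has then used at most $Rs^*$ rounds and

$$\sum_{s\le s^*}1400\lambda\ell^3M_s2^s=O\big(\lambda\ell^3B^*\log(s^*/\delta)\big)$$

comparisons. Since $\lambda=O(\log n)$, this gives (5). $\square$

## B A logarithmic-round algorithm under SST

*Proof of Proposition 3.* Maintain an ordered partition of the items into blocks, each block $S$ having a strength $c_S$. Start with one block of strength $1$. In round $t$, put $q_t=\lceil4\ln(8n^2t^2/\delta)\rceil$ and use probes with $\lambda=q_t$.

In each block with $|S|\ge2$, draw $q_t$ independent uniform pivots, and probe each distinct pivot against the rest of $S$ with strength $c_S$. Suppose that some pivot receives a report against every other item of $S$ and has at most $3|S|/4$ items on each side. Then split $S$ into that pivot and its two sides, which all inherit the strength. If there is no such pivot, double $c_S$. Stop when all blocks are singletons.

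Write $h'_u=\max_{v\ne u}\Delta_{u,v}^{-2}$. At least half the items of $S$ have at most $3|S|/4$ items on each side. If fewer than $|S|/4$ items have $h'_u>c_S$, then at least $|S|/4$ items are both central in this sense and satisfy $h'_u\le c_S$. The probability that round $t$ has a bad probe, or draws none of these items in some such block, is at most

$$n^2e^{-q_t}+n(3/4)^{q_t}\le\delta/(4t^2).$$

With probability at least $1-\delta$, this never happens. In that case all splits are correct, and a strength is doubled only when

$$c_S<H'\qquad\text{and}\qquad c_S|S|\le4\sum_{u\in S}h'_u.$$

Each item then goes through $O(\log H')$ doublings and $O(\log n)$ splits, so there are $O(\log H')$ rounds. The sum $\sum_Sc_S|S|$ starts at $n\le H'$ and grows by at most $4H'$ per round. Round $t$ thus costs $O(q_t^2tH')$ comparisons, and the total is $\widetilde O(H')$. $\square$

## C Lower bound analysis

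We first record a change of measure. Let $Z$ be a set of pairs with gap $\Delta=(800n)^{-1/2}$, which may depend on the random instance. Let $\mathbb P$ be the joint law of the instance and the execution. Let $\mathbb Q$ be the law when the pairs in $Z$ are made fair.

Generate all comparisons on $Z$ by reading successive bits $\xi_1,\xi_2,\dots$, where $1$ means that the better item wins. Generate the other comparisons from a separate random source. The laws $\mathbb P$ and $\mathbb Q$ then differ only in the distribution of $\xi$.

**Lemma 9.** *If an event $E$ depends on $\xi$ only through $\xi_1,\dots,\xi_n$, then $\mathbb P(E)\le\mathbb Q(E)+\frac1{20}$.*

*Proof.* We have $\mathrm{KL}(\mathrm{Ber}(\frac12+\Delta)\,\|\,\mathrm{Ber}(\frac12))\le4\Delta^2$. By Pinsker's inequality, the two laws of the first $n$ bits have total variation distance at most $\sqrt{2n\Delta^2}=\frac1{20}$. $\square$

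**Lemma 10.** *For $n\ge30$, an algorithm that makes at most $m=n^2/40$ comparisons ranks $\mathcal I_{\rm INS}$ correctly with probability at most $1/7$.*

*Proof.* Let $Z$ consist of the two adjacent pairs that contain $b$. Let $E$ be the event that the algorithm requests more than $n$ comparisons on $Z$ or outputs the true ranking. Lemma 9 applies to $E$. Under $\mathbb Q$, the execution is independent of $z$. The expected number of comparisons on $Z$ is then at most $2m/(n-2)$, and the output is correct with probability at most $1/(n-2)$. Hence

$$\mathbb P(E)\le\frac{2m}{n(n-2)}+\frac1{n-2}+\frac1{20}\le\frac17.\qquad\square$$

**The switches of $\mathcal I_{\rm MERGE}$** Define the *depth* of $a_u$ or $b_u$ as $\min\{u,N+1-u\}$. Put $A_{k+1}=A_*$ and $B'_{k+1}=B_*$. We assign a *type* to each switch in (8) as follows, where $1\le i\le k$.

| Switch | Type |
|---|---|
| from $A_i$ to $B_i$ | $(i,i-1)$ |
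| from $B_i$ to $A_{i+1}$, or from $B'_{i+1}$ to $A'_i$ | $(i,i)$ |
| from $A'_i$ to $B'_i$ | $(i-1,i)$ |
| from $A_*$ to $B_*$ | $(k,k)$ |

A switch of type $(j,j')$ joins an $a$-item of depth $x_j$ or $x_j+1$ to a $b$-item of depth $y_{j'}$ or $y_{j'}+1$. The locations and directions of the switches of this type are determined by $x_j$ and $y_{j'}$. The *index* of such a switch is $\max\{j,j'\}$.

For $0\le i\le k-1$, let $Z_i$ be the set of switches with index greater than $i$. Let $\mathcal F_i$ be generated by the variables $U_J,V_J$ with $\min J\le i$. It determines $x_j$ and $y_j$ for $j\le i$, and hence all switches outside $Z_i$.

For a pair $e$ across the chains whose $a$-item has depth $u$, define

$$\varphi_i(e)=\begin{cases}L/(u-x_i)&\text{if }u-x_i\ge L,\\0&\text{otherwise.}\end{cases}$$

Set $\varphi_i(e)=0$ for all other pairs. The function $\varphi_i$ is $\mathcal F_i$-measurable. Since the $x_i$ are spaced at least $L$ apart,

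$$\sum_{i=0}^{k-1}\varphi_i(e)\le\sum_{j=1}^k\frac1j\le g. \tag{9}$$

**Lemma 11.** *For $0\le i\le k-2$ and every pair $e$,*

$$\Pr(e\in Z_{i+1}\mid\mathcal F_i)\le C_1g^2\varphi_i(e)/L^2,\qquad\text{where }C_1=3072.$$

*Proof.* For $1\le d\le k-i$, the set $\{i+1,\dots,i+d\}$ contains a dyadic interval $J$ with $|J|\ge d/4$. The variable $U_J$ is independent of $\mathcal F_i$, and it enters $x_{i+d}$ with coefficient $|J|$. Conditioning on all the other variables gives

$$\Pr(x_{i+d}=x\mid\mathcal F_i)\le\frac{g}{|J|L}\le\frac{4g}{dL}\qquad\text{for every }x. \tag{10}$$

The same bound holds for $y$, and the two sequences are conditionally independent.

Let $e$ join an $a$-item of depth $u$ to a $b$-item of depth $v$. If $e\in Z_{i+1}$, then $x_j\in\{u-1,u\}$ and $y_{j'}\in\{v-1,v\}$ for some $j,j'\ge i+1$ with $|j-j'|\le1$. Fix $d=j-i$. There are at most three choices of $j'$, and each has $j'-i\ge d/2$. By (10), this value of $d$ contributes probability at most

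$$3\cdot\frac{8g}{dL}\cdot\frac{16g}{dL}=\frac{384g^2}{d^2L^2}.$$

It contributes nothing unless $dL\le u-x_i\le2dL+1\le4dL$. In particular, the probability is zero if $u-x_i<L$. Otherwise only $d\ge d_0:=(u-x_i)/(4L)$ contribute, and the sum of $d^{-2}$ over these positive integers is at most $2/d_0=8\varphi_i(e)$. $\square$

**Lemma 12.** *Suppose that an algorithm uses at most $r$ rounds and $m$ comparisons, where*

$$m':=m+10kn\le\frac{kL^2n}{400C_1g^3}. \tag{11}$$

*Then it ranks $\mathcal I_{\rm MERGE}$ correctly with probability at most $1/7$.*

*Proof.* Append one round to the algorithm. If its output has at most $4k+1$ adjacent pairs across the chains, compare each of them $n+1$ times. The extended algorithm uses at most $r+1$ rounds and $m'$ comparisons.

Let $\tau_i$ be the first round by the end of which more than $n$ comparisons in total have been requested on $Z_i$, with $\tau_i=\infty$ if there is no such round. Since the sets $Z_i$ decrease, $\tau_0\le\dots\le\tau_{k-1}$. Let $W_i(t)$ be the sum of $\varphi_i(e)$ over all comparisons $e$ requested in rounds $1,\dots,t$. Put $\theta=20gm'/k$, and define

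$$E_i=\{\tau_i=\tau_{i+1}<\infty\ \text{ and }\ W_i(\tau_i)\le\theta\},\qquad0\le i\le k-2.$$

*Each $E_i$ is unlikely.* Let $\mathbb Q_i$ be the law in which the pairs of $Z_i$ are fair. Before round $\tau_i$, at most $n$ outcomes on $Z_i$ are observed. Given the instance, the requests up to and including round $\tau_i$ decide whether $E_i$ holds. Thus Lemma 9 applies to $E_i$ with $Z=Z_i$.

Under $\mathbb Q_i$, every winning probability is $\mathcal F_i$-measurable. Given $\mathcal F_i$, the whole sequence of requests is therefore independent of the remaining variables $U_J,V_J$. Let $t^*$ be the last round with $W_i(t^*)\le\theta$, allowing $t^*=0$. It is determined by $\mathcal F_i$ and the requests. By Lemma 11, the expected number of comparisons on $Z_{i+1}$ in rounds up to $t^*$ is at most $C_1g^2\theta/L^2$.

On $E_i$ we have $\tau_{i+1}\le t^*$, so this number exceeds $n$. Markov's inequality and (11) give

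$$\mathbb Q_i(E_i)\le\frac{C_1g^2\theta}{L^2n}=\frac{20C_1g^3m'}{kL^2n}\le\frac1{20}.$$

Hence $\mathbb P(E_i)\le\frac1{10}$.

*A correct output forces many $E_i$.* If the output is correct, the appended round ensures that $\tau_{k-1}\le r+1$. Then $\tau_i<\tau_{i+1}$ for at most $r$ indices. By (9), the final values of the $W_i$ sum to at most $gm'$, so at most $k/20$ of them exceed $\theta$. The number of events $E_i$ that occur is therefore at least

$$k-1-r-\frac k{20}\ge\frac{7k}{10}.$$

The expected number of events $E_i$ that occur is at most $k/10$. So the output is correct with probability at most $1/7$. $\square$

*Proof of Theorem 4.* Write $q=n^2/(r^2\log^3(2r))$. We choose a random instance and a budget $m$ in each of two cases.

If $q<n$, use $\mathcal I_{\rm INS}$ with $m=n^2/40$. Here $H\le1616n$, so $m\ge c_0(n+q)H$ for a small constant $c_0$.

If $q\ge n$, use $\mathcal I_{\rm MERGE}$. Now $r\le\sqrt n$ and $k<16r$. For large $n$, this gives $L\ge1$, $L\ge n/(320r)$ and $g\le5\log(2r)$. The right side of (11) is thus at least $c_1knq$ for an absolute constant $c_1>0$. Take $m=c_1knq/2$. Since $q\ge n\ge n_0$, condition (11) holds when $n_0$ is large enough. Also,

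$$H\le16n+(4k+1)\cdot800n\le4000kn,$$

so again $m\ge c_0(n+q)H$.

Given any algorithm, stop it without output as soon as it would exceed $r$ rounds or $m$ comparisons. By Lemma 10 or Lemma 12, it succeeds with probability at most $1/7$.

Now give each fair pair the gap $1/(100m)$ in favor of its better item. Every resulting instance satisfies WST, and its adjacent gaps are unchanged. Coupling the at most $m$ comparisons shows that the success probability rises by at most $1/100$. The average success probability is below $1/4$, so the same is true of some fixed instance.

It remains to check the two stated properties. Every $h_i$ equals $16$ or $800n$, so $H\le800n^2$. Since $\rho H/n^2\ge H/n\ge800$, only pairs with gap $\Delta$ can be hard. There are two such pairs in $\mathcal I_{\rm INS}$. In $\mathcal I_{\rm MERGE}$ there are $4k+1\le65r$, and the condition $r^2\log^3(2r)\le n$ implies $65r\le\sqrt n$ for large $n$. Thus $\kappa\le\sqrt n$ in both cases. $\square$
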